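\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dist}{\mathsf{D}}

\begin{document}

\title{The Key Cost of a Security Rate When the Henchman Does Not See the Ciphertext: Gaussian Sources and Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security rate of a cipher is the rate at which a henchman must help a wiretapper before she can reconstruct the source within a given distortion. Existing results let the henchman read the ciphertext. We study a henchman who knows only the source, which models a wiretapper with arbitrary prior knowledge of bounded rate. We solve this problem for lossy communication, with superblock henchman codes and expected distortion, in two models: a memoryless Gaussian source under squared error with Gaussian side information, and any finite memoryless source under logarithmic loss with erased side information. The receiver's and the wiretapper's side information may have any strengths. We find all achievable combinations of coding rate, key rate, receiver distortion and the entire security rate function. The least key rate is the area between two explicit estimation error curves, and it is approached by a cipher with many thin layers. Without side information, the maximum security rate at the receiver's own distortion is of order $\sqrt{R_K}$ as the key rate $R_K$ tends to zero, whereas a henchman who reads the ciphertext needs rate at most $R_K$. If the public link supports the Wyner--Ziv rate, an additional discrete memoryless wiretap channel, degraded or not, is worth exactly its secrecy capacity in key.
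\end{abstract}

\section{Introduction}

In the cipher system of Shannon \cite{Shannon}, a sender A and a legitimate receiver B share a key, and a wiretapper Eve reads the transmitted message. When the key is too short for perfect secrecy, one has to say what it still protects. Yamamoto \cite{Yamamoto} proposed the distortion of Eve's best reconstruction. Schieler and Cuff \cite{Cheap,Henchman} showed that this measure is too weak: a negligible key can make it maximal, and yet the cipher may collapse as soon as Eve knows a little about the source.

The remedy in \cite{Henchman} is to give Eve a rate-limited helper, called a henchman. Yu, Li and Li \cite{YLL15} allowed the henchman to code over superblocks, that is, over many uses of the cipher, and called the rate he needs the \emph{security rate}. They identified it with the conditional rate-distortion function of the source given the ciphertext. For lossless communication with key rate $R_K$, they showed that its maximum $\Gamma(R_K,D)$ is the lower convex envelope of the rate-distortion function and the point $(0,R_K)$. Lossy communication with a single-block henchman is solved in \cite{Henchman}. Noisy channels are treated in \cite{YLL17}, with exact results for degraded channels and for lossless communication.

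In all of these works the henchman reads the ciphertext. He can therefore name a key that decrypts it, and rate $R_K$ always brings Eve level with a receiver who has no side information. However, the weakness that the measure was meant to repair is prior knowledge of the source, and such knowledge does not depend on the ciphertext. We therefore consider a \emph{blind} henchman, who sees only the source.

For lossless communication of a finite source, blindness makes no difference. A Slepian--Wolf code \cite{SW} of rate $R_K$ still reveals the source, so both attacks in \cite{YLL15} remain available and the answer is again $\Gamma$. For lossy communication the ciphertext and the key determine only a noisy description of the source, and the blind henchman does not know which description was chosen. Part of what he sends then does nothing to open the cipher. The questions are how much key this saves, and which cipher saves the most.

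In this paper we answer both questions for the quadratic Gaussian source and for every finite source under logarithmic loss, with Gaussian and erased side information, respectively, at both ends. We prescribe the security rate at all distortion levels at once. Theorem~\ref{thm:main} shows that the least key rate is the area between two curves, one determined by this prescription and the other by B's distortion. The converse uses only henchmen who describe noisy copies of the source. The main work is to build a cipher against which no other blind henchman does better. It describes the source in many thin layers and publishes a hash of each. The hash length is chosen so that a layer helps only a wiretapper whose distortion is already below a set threshold.

Secure lossy coding with fixed, known side information has been studied under equivocation \cite{VP,EU,Gunlu} and under distortion \cite{Song}. Entropic security \cite{RW,DS} allows arbitrary prior knowledge, but concerns lossless decryption and requires the ciphertext to be useless. To our knowledge, the lossy problem with a blind henchman has not been solved before.

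Several of our tools come from earlier work. Information is an area under an estimation curve by the I-MMSE relation \cite{GSV} and the erasure area theorem \cite{AKB}. The former was used for wiretap converses in \cite{BLPS}. Layered binning goes back to \cite{HB}, and superposition codes were used to shape MMSE curves in \cite{BS}. We also use the strong functional representation lemma \cite{LE}. The random construction of extractors and the reuse of one seed over many blocks are standard ideas in pseudorandomness \cite{Vadhan}.

\section{Problem Formulation and Preliminaries}

All rates are in nats, and $[x]^+=\max\{x,0\}$. The source $S^n$ is i.i.d. An \emph{observation of strength} $t\ge0$, written $V_t$, is the output of a memoryless channel with input $S^n$ whose noise is independent of everything else. We treat the following two models together.

\emph{Gaussian model.} Here $S\sim\mathcal N(0,1)$ and $d(s,z)=(s-z)^2$. Given $S_i=s$, the $i$th letter of $V_t$ is $\mathcal N(2ts,2t)$, so the signal-to-noise ratio is $2t$. We write $h$ for differential entropy and put
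\[
\mu(t)=\frac1{1+2t},\qquad R_S(D)=\frac12\ln\frac1D,\qquad \nu(u)=\frac{e^{2u}}{2\pi e}.
\]

\emph{Log-loss model.} Here $S$ has a finite alphabet and $H(S)>0$. A reconstruction $z$ is a distribution on that alphabet, and $d(s,z)=-\ln z(s)$, as in \cite{CW}. The observation $V_t$ erases each letter with probability $e^{-t}$. We write $h$ for Shannon entropy and put
\[
\mu(t)=H(S)e^{-t},\qquad R_S(D)=H(S)-D,\qquad \nu(u)=u .
\]

In both models $R_S$ is the rate-distortion function on $(0,\mu(0)]$. We use the same formula for larger $D$, where it is negative. Independent observations of strengths $t$ and $t'$ have a sufficient statistic that is an observation of strength $t+t'$: their sum, or the union of their unerased letters. For a random variable $C$, let
\[
\Dist(C)=\frac1n\sum_{i=1}^n\inf_{\phi}\E\, d(S_i,\phi(C))
\]
be the least distortion attainable from $C$. Direct calculation gives
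\begin{equation}\label{eq:basic}
\Dist(V_t)=\mu(t),\qquad \frac1nI(S^n;V_t)=R_S(\mu(t))=\int_0^t\mu,\qquad R_S(\nu(u))=h(S)-u .
\end{equation}
The next lemma collects known facts. It is proved in Appendix~\ref{app:prelim}.

\begin{lem}\label{lem:obs}
In both models, for every $C$:
\begin{enumerate}
\item[(a)] $I(S^n;V_t|C)=n\int_0^t\Dist(C,V_u)\,du$. In particular, this quantity lies between $nt\,\Dist(C,V_t)$ and $nt\,\Dist(C)$.
\item[(b)] If $\Dist(C)\le\mu(u)$, then $\Dist(C,V_t)\le\mu(u+t)$.
\item[(c)] $\Dist(C)\ge\nu\big(\frac1nh(S^n|C)\big)$.
\end{enumerate}
Parts (a) and (c) remain true after conditioning on an event of positive probability determined by $C$.
\end{lem}

\subsection*{Blind henchman problem with superblock coding}

Fix strengths $b,e\ge0$. The receiver has side information $V_b$ and Eve has side information $V_e$. The case $b=e=0$ is the ordinary Shannon cipher system.

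\begin{defn}
An $(n,R,R_K)$ code consists of a key $K$ and a stochastic encoder. The key is independent of the source and uniform on at most $\exp(nR_K)$ values. The encoder maps $(S^n,K)$ to a message $M$ with at most $\exp(nR)$ values. The receiver's distortion is $\Dist(M,K,V_b)$.
\end{defn}

The sender may use private randomness, but A and B share no randomness other than $K$. The code is known to everyone.

Suppose that the code is used independently on $l$ blocks. A blind henchman maps $S^{nl}$ to a message of rate $R_H$ per source letter. Eve reconstructs $S^{nl}$ from this message, the $l$ ciphertexts and her side information. By the Wyner--Ziv theorem \cite{WZ,Wyner}, the least rate that gives expected distortion $D$ as $l\to\infty$ is the following quantity, which we take as the definition.

\begin{defn}
The security rate of a code at distortion $D>0$ is
\begin{equation}\label{eq:def}
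\varrho(D)=\inf\Big\{\tfrac1nI(S^n;W|M,V_e):\ \Dist(W,M,V_e)\le D\Big\},
\end{equation}
where $W$ ranges over the outputs of arbitrary channels with input $S^n$ alone.
\end{defn}

If the channel may also depend on $M$, and $e=0$, then \eqref{eq:def} is the distortion-based equivocation of \cite{YLL15}. Note also that $I(S^n;W|M,V_e)\le I(S^n;W)$. Hence no prior knowledge $W$ with $I(S^n;W)<n\varrho(D)$ lets Eve reach distortion $D$.

\begin{defn}
A \emph{profile} is a convex nonincreasing function $\rho:(0,\infty)\to[0,\infty)$ such that $\rho(\mu(e))=0$ and $R_S-\rho$ is nonincreasing.
\end{defn}

\begin{lem}\label{lem:profile}
The security rate of every code is a profile. Using a code independently on several blocks does not lower its security rate.
\end{lem}

The proof is in Appendix~\ref{app:prelim}. The lemma shows that profiles are the natural secrecy requirements to consider.

\begin{defn}\label{def:ach}
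Let $\rho$ be a profile. The tuple $(R,R_K,D_B,\rho)$ is achievable if for every $\epsilon>0$ there is an $(n,R+\epsilon,R_K+\epsilon)$ code with
\[
\Dist(M,K,V_b)\le D_B+\epsilon,\qquad \varrho(D)\ge\rho(D+\epsilon)-\epsilon\quad\text{for all }D>0 .
\]
\end{defn}

\section{Main Results}

Let $0<D_B\le\mu(b)$, and define $\gamma\ge0$ by $D_B=\mu(b+\gamma)$. The \emph{receiver's curve} is
\[
m_B(t)=\mu(t+\gamma),\qquad t\ge b .
\]

The \emph{wiretapper's curve} is built from a profile $\rho$. Put
\[
a=\max\{b,e\},\qquad \rho_0=\int_e^a\mu .
\]
Thus $\rho_0$ is the rate that suffices to make Eve's side information as good as B's. If $\rho\le\rho_0$ everywhere, put $m_E=0$ and $\gamma_0=\infty$. Otherwise let $D_0$ be the least $D$ with $\rho(D)\le\rho_0$. Since $\rho(\mu(a))\le R_S(\mu(a))-R_S(\mu(e))=\rho_0$, we can write $D_0=\mu(a+\gamma_0)$ with $\gamma_0\ge0$. Define
\begin{equation}\label{eq:tE}
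t_E(D)=a+\int_D^{D_0}\frac{-\rho'(x)}{x}\,dx,\qquad 0<D\le D_0 .
\end{equation}
On $(0,D_0)$ the function $-\rho'$ is positive and nonincreasing, so $t_E$ is a decreasing bijection onto $[a,\infty)$. Let $m_E$ be its inverse on $[a,\infty)$, and let $m_E(t)=\mu(t+\gamma_0)$ for $b\le t\le a$.

\begin{thm}\label{thm:main}
Consider the Gaussian model or the log-loss model, with any $b,e\ge0$, any $0<D_B\le\mu(b)$ and any profile $\rho$. The tuple $(R,R_K,D_B,\rho)$ is achievable if and only if
\begin{align}
R&\ge R_S(D_B)-R_S(\mu(b)),\label{eq:rate}\\
R_K&\ge\Lambda(\rho,D_B)\triangleq\int_b^\infty\big[m_E(t)-m_B(t)\big]^+dt .\label{eq:key}
\end{align}
\end{thm}

The right side of \eqref{eq:rate} is the Wyner--Ziv rate, so secrecy costs no coding rate.

We record two properties of $m_E$ for $\gamma_0<\infty$. First, the substitution $t=t_E(x)$ gives
\begin{equation}\label{eq:area}
\int_a^tm_E=\rho(m_E(t))-\rho_0,\qquad t\ge a .
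\end{equation}
Second, write $m_E(t)=\mu(t+g(t))$. By \eqref{eq:basic}, the derivative of $\mu^{-1}$ at $x$ is $R_S'(x)/x$. Hence $g=\gamma_0$ on $[b,a]$, and
\begin{equation}\label{eq:gain}
g(t_E(D))=\gamma_0+\int_D^{D_0}\frac{\rho'(x)-R_S'(x)}{x}\,dx .
\end{equation}
The integrand is nonnegative, so $g$ is continuous and nondecreasing. When $\gamma_0=\infty$ we put $g=\infty$.

To compare with \cite{YLL15}, take $b=e=0$ and let $D_B\downarrow0$. By \eqref{eq:area}, condition \eqref{eq:key} becomes $R_K\ge\rho(0^+)$. The largest profile satisfying it is the convex envelope $\Gamma(R_K,\cdot)$.

For a lossy example, take the log-loss model with $b=e=0$ and $\rho(D)=\beta[D_0-D]^+$, where $0<\beta<1$ and $D_B<D_0\le H(S)$. Then $m_E(t)=D_0\exp(-t/\beta)$ and $m_B(t)=D_B\exp(-t)$, so
\[
\Lambda=\beta D_0-D_B+(1-\beta)D_0\,(D_B/D_0)^{1/(1-\beta)} .
\]
For fair bits with $D_0=1$ bit, $D_B=1/2$ bit and $\beta=1/2$, the key rate is $1/8$ bit. Against a henchman who reads the ciphertext, at least $\rho(D_B)=1/4$ bit is needed.

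The theorem also settles the problem with a single secrecy constraint. Assume \eqref{eq:rate}. Let $R_K^*(R_H,D_E)$ be the least key rate when the last condition of Definition~\ref{def:ach} is replaced by $\varrho(D_E)\ge R_H-\epsilon$.

\begin{cor}\label{cor:point}
In the setting of Theorem~\ref{thm:main}, let $0<D_E<\mu(e)$ and $0<R_H\le R_S(D_E)-R_S(\mu(e))$. Put
\[
\rho_\beta(D)=\Big[R_H+\int_D^{D_E}\min\{\beta,-R_S'(x)\}\,dx\Big]^+ .
\]
Then $R_K^*(R_H,D_E)=\inf_\beta\Lambda(\rho_\beta,D_B)$, where the infimum is over $0<\beta\le-R_S'(D_E)$ with $\rho_\beta(\mu(e))=0$.
\end{cor}

\begin{cor}[Square-root law]\label{cor:sqrt}
Let $b=e=0$ and fix $0<D_B<\mu(0)$. As $R_H\to0$,
\[
R_K^*(R_H,D_B)\sim
\begin{cases}
4R_H^2&\text{in the Gaussian model},\\
2R_H^2/D_B&\text{in the log-loss model}.
\end{cases}
\]
\end{cor}

Thus, for a Gaussian source and a small key rate, Eve can be made to need rate about $\frac12\sqrt{R_K}$ just to match B. A henchman who reads the ciphertext needs at most $R_K$, since he can send a key drawn from its conditional distribution given $(S^n,M)$. Both corollaries are proved in Appendix~\ref{app:cor}.

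\section{Converse of Theorem \ref{thm:main}}\label{sec:converse}

Take codes as in Definition~\ref{def:ach} with $\epsilon=\epsilon_k\to0$. By \eqref{eq:basic} and Lemma~\ref{lem:obs}(c),
\[
R+\epsilon_k\ge\tfrac1nI(S^n;M|K,V_b)\ge R_S(D_B+\epsilon_k)-R_S(\mu(b)),
\]
which gives \eqref{eq:rate}. For \eqref{eq:key} we may assume $\gamma_0<\infty$.

For the $k$th code let $m_k(t)=\Dist(M,V_t)$ and $\tilde m_k(t)=\Dist(M,K,V_t)$. The functions $m_k$ are nonincreasing and bounded by $\mu$. By Helly's theorem we may assume that they converge pointwise to a nonincreasing function $m$.

\emph{The key bounds the area between $m$ and $m_B$.} Let $t\ge b$, and let $V'$ be a fresh observation of strength $t-b$. By Lemma~\ref{lem:obs}(a),
\begin{equation}\label{eq:keybound}
n\int_b^t(m_k-\tilde m_k)=I(S^n;V'|M,V_b)-I(S^n;V'|M,K,V_b)=I(K;V'|M,V_b)\le n(R_K+\epsilon_k).
\end{equation}
The constraint on B's distortion and Lemma~\ref{lem:obs}(b) give $\limsup_k\tilde m_k\le m_B$ on $[b,\infty)$. Therefore
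\begin{equation}\label{eq:conv1}
R_K\ge\int_b^t(m-m_B)\qquad\text{for all }t\ge b .
\end{equation}

\emph{Secrecy bounds the area under $m$ from below.} For $t\ge a$, use an observation of strength $t-e$ as $W$ in \eqref{eq:def}. Its distortion is $m_k(t)$, and its rate is $\int_e^tm_k\le\rho_0+\int_a^tm_k$. Letting $k\to\infty$, we obtain
\begin{equation}\label{eq:conv2}
\int_a^tm\ge\rho(D)-\rho_0\qquad\text{for all }D>m(t).
\end{equation}
Let $\Phi(t)=\int_a^t(m-m_E)$. If $m(t)<m_E(t)$, then \eqref{eq:conv2} with $D=m_E(t)$ and \eqref{eq:area} give $\Phi(t)\ge0$. So $\Phi$ is nondecreasing on every interval on which it is negative. It is continuous and $\Phi(a)=0$, hence $\Phi\ge0$ on $[a,\infty)$.

Suppose next that $m(u)<m_E(u)=\mu(u+\gamma_0)$ for some $u\in[b,a)$. Lemma~\ref{lem:obs}(b), applied to the $m_k$, then gives $m(a)<\mu(a+\gamma_0)=m_E(a)$. Since $m$ is nonincreasing and $m_E$ is continuous, $\Phi$ would be negative just to the right of $a$. Hence $m\ge m_E$ on $[b,a)$.

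We conclude that $\int_b^tm\ge\int_b^tm_E$ for all $t\ge b$. By \eqref{eq:conv1}, $R_K\ge\int_b^t(m_E-m_B)$ for all $t\ge b$. Finally, $m_E(t)>m_B(t)$ exactly when $g(t)<\gamma$, and these $t$ form an initial interval of $[b,\infty)$. Taking the supremum over $t$ proves \eqref{eq:key}.

\section{Achievability of Theorem \ref{thm:main}}\label{sec:ach}

The sender will convey to B an observation of total strength $\gamma$, cut into thin layers. By Lemma~\ref{lem:obs}(a), a layer of small strength $\delta$ carries about $n\delta D$ nats of new information for an observer whose distortion is $D$, whatever the nature of her knowledge. This suggests publishing a hash of $n\delta\theta$ nats when the layer should open only at distortions below $\theta$. We now make this precise.

\emph{Choice of thresholds.} For $\tau\ge0$ let
\[
T(\tau)=\inf\{t\ge b:\ g(t)\ge\tau\},\qquad \theta(\tau)=\mu(T(\tau)+\tau),
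\]
with $\inf\emptyset=\infty$ and $\mu(\infty)=0$. The function $\theta$ is nonincreasing. It satisfies $\theta(\tau)\le\mu(b+\tau)$, with equality for $\tau\le\gamma_0$.

Put $\gamma^*=0$ if $e\le b$, and $\gamma^*=\min\{\gamma_0,\gamma\}$ if $e>b$. The analysis will concede the layers up to $\gamma^*$ to Eve. Define
\[
D^*=\mu(e+\gamma^*),\qquad \ell(D)=R_S(D)-R_S(D^*)-\rho(D),\qquad \ell(0)=\ell(0^+).
\]
The function $\ell$ is continuous and nonincreasing. It is the amount by which the remaining layers may reduce the henchman's rate at distortion $D$.

\begin{lem}\label{lem:theta}
We have $\rho(D^*)=0$ and $\int_0^\gamma[\mu(b+\tau)-\theta(\tau)]\,d\tau=\Lambda(\rho,D_B)$. Moreover, $\int_{\gamma^*}^\tau\theta\le\ell(\theta(\tau))$ for $\gamma^*<\tau\le\gamma$.
\end{lem}

The proof is in Appendix~\ref{app:theta}. Fix $\epsilon>0$ and a partition $0=\tau_0<\dots<\tau_L=\gamma$ that contains $\gamma^*$, say $\gamma^*=\tau_{j_0}$. Put
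\[
\delta_j=\tau_j-\tau_{j-1},\qquad \theta_j=\theta(\tau_j),\qquad r_j=\delta_j\theta_j,\qquad \bar r_j=\sum_{k>j}r_k .
\]
We take the partition fine enough that $\bar r_0\ge\int_0^\gamma\theta-\epsilon$.

\emph{Generation of layers.} Each layer is a finite-valued substitute for an observation of strength $\delta_j$. It must use almost no randomness, since B has to learn that randomness through the link. We write $Z^j=(Z_1,\dots,Z_j)$.

\begin{lem}\label{lem:layers}
For every $\eta>0$ there is an $N$ with the following property. For $n$ a multiple of $N$, there are layers $Z_1,\dots,Z_L$ satisfying (a)--(c) below. The layer $Z_j$ is obtained by applying a fixed finite-valued map to each length-$N$ segment of $S^n$ and a random seed. The seeds are independent across segments and layers.
\begin{enumerate}
\item[(a)] $H(Z^L|S^n)\le n\eta$, and for all $j$ and $t$,
\[
\Big|\tfrac1nH(Z^j|V_t)-\int_0^{\tau_j}\mu(t+\tau)\,d\tau\Big|\le\eta .
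\]
\item[(b)] Some estimator based on $(Z^L,V_b)$ has expected distortion at most $D_B+\eta$. Whatever value is substituted for $Z^L$, its loss on each letter is bounded by a fixed integrable function of that letter and its side information.
\item[(c)] Let $(S^n,C)$ be independent of the seeds of layer $j$, and let $\mathcal A$ be an event of probability $p>0$ determined by $C$. Then
\[
\tfrac1nH(Z_j|C,\mathcal A)+\eta/p\ \ge\ \delta_j\,\nu\big(\tfrac1nh(S^n|C,Z_j,\mathcal A)-\eta/p\big).
\]
\end{enumerate}
\end{lem}

\emph{Generation of hashes.} For discrete $Z$, let $\imath(Z|C)=-\ln p(Z|C)$, a random variable with mean $H(Z|C)$.

\begin{lem}\label{lem:hash}
Let $\omega_1,\dots,\omega_L$ be independent and uniform on $\{1,\dots,n^4\}$. For large $n$ there are hashes $F_j=F_j(Z^j,\omega_j)$, where $F_j$ takes at most $\exp(nr_j)$ values, such that $P=(\omega^L,F^L)$ satisfies
\begin{equation}\label{eq:hash}
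H(P|C)=\E\min_{0\le j\le L}\big\{\imath(Z^j|C)+n\bar r_j\big\}+O(\ln n).
\end{equation}
This holds uniformly over all $C$ for which $(C,Z^L)$ is independent of $\omega^L$.
\end{lem}

These two lemmas are proved in Appendices~\ref{app:layers} and \ref{app:hash}.

\emph{Encoding at the sender.} The sender takes $l$ source blocks of length $n$ and forms $Z^L$ and $P$ independently for each. He sends the $l$ values of $P$ in the clear. He also computes a Slepian--Wolf bin index of the $l$ values of $Z^L$, at rate $\frac1nH(Z^L|P,V_b)+\eta$, and sends it under a one-time pad with the key.

\emph{Decoding at the legitimate receiver.} B removes the pad and recovers all layers, with an error probability that vanishes as $l\to\infty$. By Lemma~\ref{lem:layers}(b), his distortion is at most $D_B+2\eta$ for large $l$.

To compute the rates, note that $\imath(Z^j|V_b)$ is a sum of $n/N$ i.i.d.\ terms of finite variance. By Lemma~\ref{lem:layers}(a) and $\theta(\tau)\le\mu(b+\tau)$, its mean is at least $n(\bar r_0-\bar r_j-\eta)$. So \eqref{eq:hash} gives $H(P|V_b)\ge n(\bar r_0-\eta)-o(n)$, and
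\[
\tfrac1nH(Z^L|P,V_b)=\tfrac1n\big[H(Z^L|V_b)+H(\omega^L)-H(P|V_b)\big]\le\int_0^\gamma\mu(b+\tau)\,d\tau-\bar r_0+2\eta+o(1).
\]
By Lemma~\ref{lem:theta}, the key rate is at most $\Lambda+\epsilon+3\eta+o(1)$. The public part has rate at most $\bar r_0+o(1)$. By \eqref{eq:basic}, the coding rate is therefore at most $R_S(D_B)-R_S(\mu(b))+3\eta+o(1)$.

The padded index is independent of the source, the public parts and all side information. By Lemma~\ref{lem:profile}, it remains only to bound the security rate of a single block with ciphertext $P$.

\begin{thm}\label{thm:sec}
In the construction above, let $\eta$ be small enough and then $n$ large enough. Then every $W$ generated from $S^n$ alone satisfies
\[
\tfrac1nI(S^n;W|P,V_e)\ge\rho\big(\Dist(W,P,V_e)+\epsilon\big)-\epsilon .
\]
\end{thm}

Theorem~\ref{thm:sec} is proved in Appendix~\ref{app:sec}. Since $\epsilon$ was arbitrary, Theorem~\ref{thm:main} follows.

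\section{System with an Additional Wiretap Channel}

Suppose that the sender may also use a discrete memoryless wiretap channel once per source letter. Its input $X^n$ is generated together with $M$ from $(S^n,K)$. In the definitions above, B now also sees the output $Y_B^n$, and Eve also sees the output $Y_E^n$. The henchman still sees only the source.

Let $C_s$ be the secrecy capacity. We use two facts from \cite{CK}. First, $I(Q;Y_B^n)-I(Q;Y_E^n)\le nC_s$ for every Markov chain $Q\to X^n\to(Y_B^n,Y_E^n)$. Second, a uniform message of any rate below $C_s$ can be sent to B with vanishing error probability and leakage $o(n)$.

\begin{thm}\label{thm:wiretap}
In the setting of Theorem~\ref{thm:main}, assume that $R$ satisfies \eqref{eq:rate}. With the additional channel, $(R,R_K,D_B,\rho)$ is achievable if and only if $R_K+C_s\ge\Lambda(\rho,D_B)$.
\end{thm}

\begin{IEEEproof}
For the converse, include $Y_E^n$ in the definition of $m_k$ and $Y_B^n$ in that of $\tilde m_k$. The left side of \eqref{eq:keybound} becomes
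\[
I(V';M,K,Y_B^n|V_b)-I(V';M,Y_E^n|V_b)\le H(K)+I(V';Y_B^n|M,V_b)-I(V';Y_E^n|M,V_b)\le H(K)+nC_s .
\]
The rest of the proof of \eqref{eq:key} is unchanged.

For achievability, send additional key over the channel and use the code of Section~\ref{sec:ach}. Let $Q$ consist of the padded index and Eve's channel output. Then $I(S^{nl},P^l;Q)$ is at most the leakage of the additional key, which is $o(nl)$. Given $W$, put $C=(W,P^l,V_e)$, and let $V'$ be a fresh observation of strength $\kappa>0$. Both $I(W;Q|P^l,V_e)$ and $I(V';Q|C)$ are at most $I(S^{nl},P^l;Q)$. Lemma~\ref{lem:obs}(a) therefore gives, uniformly in $W$,
\begin{align*}
\Dist(C,V')&\le\Dist(C,Q)+o(1),\\
\tfrac1{nl}I(S^{nl};W,V'|P^l,V_e)&\le\tfrac1{nl}I(S^{nl};W|P^l,Q,V_e)+\kappa\mu(0)+o(1).
\end{align*}
Apply the secrecy guarantee of Section~\ref{sec:ach} to $(W,V')$, with $\kappa$ small and $l$ large.
\end{IEEEproof}

\section{Conclusion}

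For the quadratic Gaussian model and the log-loss model, we have found the least key rate that enforces any prescribed security rate function against a henchman who knows only the source. It is the area between the wiretapper's curve and the receiver's curve. In the lossless limit the formula reduces to the convex envelope of \cite{YLL15}. For lossy communication, the security rate at the receiver's distortion can exceed the key rate by an arbitrarily large factor.

The proof uses two features shared by these models: distortion is the derivative of information along a family of observations, and the same observations attain the rate-distortion function. We do not determine the region for other pairs of source and distortion measure, such as a binary source under Hamming distortion.

\appendices

\section{Proofs of Lemmas \ref{lem:obs} and \ref{lem:profile}}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma \ref{lem:obs}]
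Consider the Gaussian model. For any vector input with finite second moments, the derivative of the mutual information with respect to the signal-to-noise ratio is half the total minimum mean squared error \cite{GSV}. Applying this for each value of $C$ gives (a). Part (b) is a form of the single-crossing property \cite{GWSV}. To see it, combine an estimate of distortion $D$ linearly with $V_t/(2t)$, which gives distortion $D/(1+2tD)$. Part (c) is the Gaussian maximum entropy bound together with Jensen's inequality.

In the log-loss model, let $V_{t,-i}$ be $V_t$ without its $i$th letter. The mutual information is affine in the $i$th erasure probability, with slope $-H(S_i|C,V_{t,-i})$. Also $H(S_i|C,V_t)=\exp(-t)H(S_i|C,V_{t,-i})$. These two facts give (a), and the second gives (b). Part (c) is subadditivity of entropy.

The arguments for (a) and (c) do not use the particular distribution of $S^n$, so they also hold after conditioning.
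\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:profile}]
The function $\varrho$ is nonincreasing by definition. It is convex because $W$ may include an independent coin that selects one of two channels. A constant $W$ gives $\varrho(\mu(e))=0$.

Suppose that $W$ attains distortion at most $\mu(u)$, and append to it a fresh observation of strength $t$. By Lemma~\ref{lem:obs}(a) and (b), the distortion becomes at most $\mu(u+t)$, and the rate increases by at most $\int_u^{u+t}\mu=R_S(\mu(u+t))-R_S(\mu(u))$. Thus $\varrho$ is finite and $R_S-\varrho$ is nonincreasing on $(0,\mu(0)]$. The same is true beyond $\mu(0)$, where $\varrho=0$.

For $l$ independent blocks, let $X_i$ be the $i$th source block, and let $Y_i$ consist of its ciphertext and Eve's side information. Given $W$, put $W_i=(W,X^{i-1},(Y_k)_{k\ne i})$. Then $W_i\to X_i\to Y_i$ is a Markov chain, and
\[
I(X^l;W|Y^l)=\sum_iI(X_i;W_i|Y_i).
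\]
Eve's reconstruction of $X_i$ is a function of $(W_i,Y_i)$. The claim follows from the convexity of $\varrho$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sec}}\label{app:sec}

For $j\ge j_0$ let $s_j=\bar r_{j_0}-\bar r_j$. Since $\theta$ is nonincreasing, Lemma~\ref{lem:theta} gives $s_j\le\ell(\theta_j)$ for $j>j_0$. Fix $\xi>0$ such that
\begin{equation}\label{eq:xi}
\ell(\theta_j+\xi)\ge s_j-\epsilon/2\qquad\text{for all }j>j_0 .
\end{equation}
Let $\zeta>0$ be a small constant, chosen together with $\eta$ after $\xi$. All asymptotic terms below refer to $n\to\infty$ and are uniform in $W$. We may assume $I(S^n;W|P,V_e)<\infty$, so that all entropies below are finite. In the log-loss model we put $\rho(0)=\rho(0^+)$, which is finite.

Give Eve the first $j_0$ layers, and write $Y=(V_e,Z^{j_0})$ and $U=(W,Y)$. By \eqref{eq:basic} and Lemma~\ref{lem:layers}(a), the number $u^*=\frac1nh(S^n|Y)$ satisfies
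\begin{equation}\label{eq:ustar}
|h(S)-u^*-R_S(D^*)|\le2\eta .
\end{equation}

\emph{Step 1: the last layer that Eve opens.} Let $\lambda_j=\E[\imath(Z^j|U)\,|\,S^n,U]$. We first show that $\imath(Z^j|U)$ is close to $\lambda_j$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} states that a function $X$ of independent variables has variance at most $\sum_i\E(X-X_i)^2$, whenever $X_i$ does not depend on the $i$th variable.

Given $(S^n,U)$, the $n/N$ segments of $Z^j$ are independent. Apply the inequality conditionally to $X=\imath(Z^j|U)$, with $X_i$ the same expression for $Z^j$ with its $i$th segment removed. Then $X-X_i$ is minus the logarithm of the conditional probability of that segment given $U$ and the other segments. Since $x\ln^2x\le1$ on $[0,1]$, its second moment is at most the size of the segment alphabet, which does not depend on $n$. Hence $\E|\imath(Z^j|U)-\lambda_j|=O(\sqrt n)$.

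Let $J$ be the least minimizer of $\lambda_j+n\bar r_j-nj\zeta$ over $j_0\le j\le L$. Since $\lambda_j=0$ for $j\le j_0$, this choice gives
\begin{align}
\lambda_k+n\bar r_k&\ge\lambda_J+n\bar r_J-nL\zeta&&\text{for all }k,\label{eq:J1}\\
\lambda_k+n\bar r_k&\ge\lambda_J+n\bar r_J+n\zeta&&\text{for }k>J,\label{eq:J2}\\
\lambda_J-\lambda_{J-1}&\le n(r_J+\zeta)&&\text{if }J>j_0.\label{eq:J3}
\end{align}
Put $U'=(U,J)$. The index $J$ is a function of $(S^n,U)$. Because the henchman is blind, $(S^n,U')$ is therefore independent of $\omega^L$ and of the seeds of all layers above $j_0$. Moreover, $\imath(Z^j|U')-\imath(Z^j|U)=\imath(J|U,Z^j)-\imath(J|U)$ has mean absolute value at most $2\ln(L+1)$. Thus
\begin{equation}\label{eq:conc}
\E|\imath(Z^j|U')-\lambda_j|=O(\sqrt n)\qquad\text{for all }j .
\end{equation}
Define
\[
C=(U',Z^J),\qquad p_j=\Pr(J=j),\qquad u_j=\tfrac1nh(S^n|C,J=j),\qquad \Delta_j=\nu(u_j),
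\]
omitting indices with $p_j=0$. We will show that the henchman's rate is at least about $\sum_jp_j\rho(\Delta_j)$, and that the hashes above layer $J$ do not reduce Eve's distortion.

\emph{Step 2: the henchman's rate.} Since $W$ is generated from $S^n$ alone,
\[
I(S^n;W|P,V_e)=I(S^n,Z^{j_0};W|P,V_e)\ge h(S^n|P,Y)-h(S^n|P,U).
\]
Given $\omega^L$, the first $j_0$ hashes are functions of $Y$. Hence $h(S^n|P,Y)\ge n(u^*-\bar r_{j_0})$.

For the other term, \eqref{eq:hash}, \eqref{eq:J1} and \eqref{eq:conc} give
\[
H(P|U')\ge H(Z^J|U')+n\E\bar r_J-nL\zeta-o(n).
\]
Also $H(P|S^n,U')\le n\eta+o(n)$ by Lemma~\ref{lem:layers}(a), and $h(S^n|U')-H(Z^J|U')\le h(S^n|C)$. Therefore
\begin{align*}
h(S^n|P,U)&\le h(S^n|U')-H(P|U')+H(P|S^n,U')+\ln(L+1)\\
&\le n\sum_jp_j(u_j-\bar r_j)+n(L\zeta+\eta)+o(n).
\end{align*}
By \eqref{eq:basic} and \eqref{eq:ustar}, $u^*-u_j\ge\rho(\Delta_j)+\ell(\Delta_j)-2\eta$. Combining these bounds,
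\begin{equation}\label{eq:cost}
\tfrac1nI(S^n;W|P,V_e)\ge\sum_jp_j\rho(\Delta_j)-\sum_jp_j[s_j-\ell(\Delta_j)]^+-L\zeta-3\eta-o(1).
\end{equation}

\emph{Step 3: a layer opens only below its threshold.} We bound the second sum in \eqref{eq:cost}. Let $j>j_0$ and $p_j\ge\sqrt\eta$. By \eqref{eq:J3} and \eqref{eq:conc},
\[
H(Z_j|U',Z^{j-1},J=j)\le n(r_j+\zeta)+o(n).
\]
Apply Lemma~\ref{lem:layers}(c) to $(U',Z^{j-1})$ and the event $\{J=j\}$. It gives
\[
\nu(u_j-\sqrt\eta)\le\theta_j+(\zeta+\sqrt\eta)/\delta_j+o(1).
\]
For small $\zeta,\eta$ and large $n$, this implies $\Delta_j\le\theta_j+\xi$. Then $s_j-\ell(\Delta_j)\le\epsilon/2$ by \eqref{eq:xi}.

For the remaining indices we use $[s_j-\ell(\Delta_j)]^+\le s_j+[-\ell(\Delta_j)]^+$. Since $s_{j_0}=0$, their terms $p_js_j$ sum to at most $L\bar r_0\sqrt\eta$. Since $\rho(D^*)=0$, we have $\ell\ge0$ below $D^*$ and $\ell=R_S-R_S(D^*)$ above it. With \eqref{eq:ustar}, this gives
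\[
[-\ell(\Delta_j)]^+\le[u_j-u^*]^++2\eta .
\]
Let $p(S^n|Y)$ be the conditional density or mass function. By Gibbs' inequality,
\[
nu_j\le h(S^n|Y,J=j)\le\E[-\ln p(S^n|Y)\,|\,J=j].
\]
The variable $-\ln p(S^n|Y)$ is a sum of $n/N$ i.i.d.\ integrable terms. It has mean $nu^*$ and does not involve $W$. The law of large numbers in $L^1$ therefore gives $\sum_jp_j[u_j-u^*]^+=o(1)$. Now \eqref{eq:cost} yields
\begin{equation}\label{eq:cost2}
\tfrac1nI(S^n;W|P,V_e)\ge\sum_jp_j\rho(\Delta_j)-\epsilon/2-L\zeta-5\eta-L\bar r_0\sqrt\eta-o(1).
\end{equation}

\emph{Step 4: the higher layers do not help Eve.} Let $V'$ be a fresh observation of strength $\kappa=\zeta/\mu(0)$. We claim that
\begin{equation}\label{eq:probe}
I(V';P|C)=O(\sqrt n).
\end{equation}
For each $k$, Bayes' rule gives
\[
\imath(Z^k|C)-\imath(Z^k|C,V')=\ln\frac{p(V'|S^n)}{p(V')}+\ln\frac{p(V'|Z^k,C)}{p(V'|S^n)}+\ln\frac{p(V')}{p(V'|C)} .
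\]
The first term on the right is an i.i.d.\ sum with mean at most $n\zeta$ and variance $O(n)$. Each of the other two is a variable $X$ with $\E\exp(X)\le1$, and hence with $\E[X]^+\le1$. So the left side exceeds $n\zeta$ by an amount whose mean is $O(\sqrt n)$.

For $k>J$ we have $\imath(Z^k|C)=\imath(Z^k|U')-\imath(Z^J|U')$. By \eqref{eq:J2}, \eqref{eq:conc} and the preceding paragraph,
\[
\imath(Z^k|C,V')+n\bar r_k\ge n\bar r_J
\]
up to a nonnegative error of mean $O(\sqrt n)$. For $k\le J$ this inequality holds exactly. Thus \eqref{eq:hash} gives $H(P|C,V')\ge n\E\bar r_J-O(\sqrt n)$. Taking $j=J$ in \eqref{eq:hash} gives $H(P|C)\le n\E\bar r_J+O(\ln n)$. This proves \eqref{eq:probe}.

By Lemma~\ref{lem:obs}(a) and \eqref{eq:probe},
\[
n\kappa\,\Dist(C,P)\ge I(S^n;V'|C,P)=I(S^n;V'|C)-I(V';P|C)\ge n\kappa\,\Dist(C,V')-O(\sqrt n).
\]
Let $v_j=\frac1nI(S^n;V'|C,J=j)$, so that $\sum_jp_jv_j\le\zeta$. Let $\bar\Delta_j=\min\{\Delta_j,\mu(0)\}$. In both models $\nu(u_j-v_j)\ge\bar\Delta_j-2v_j$. Applying Lemma~\ref{lem:obs}(c) on each event $\{J=j\}$, we obtain
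\begin{equation}\label{eq:dist}
\Dist(W,P,V_e)\ge\Dist(C,P)\ge\sum_jp_j\bar\Delta_j-2\zeta-o(1).
\end{equation}

Finally, $\rho(\Delta_j)=\rho(\bar\Delta_j)$, and $\rho$ is convex and nonincreasing. For small $\zeta$ and large $n$, \eqref{eq:dist} therefore gives
\[
\sum_jp_j\rho(\Delta_j)\ge\rho\Big(\sum_jp_j\bar\Delta_j\Big)\ge\rho\big(\Dist(W,P,V_e)+\epsilon\big).
\]
Substituting this in \eqref{eq:cost2}, with $\zeta$ and $\eta$ small, proves the theorem.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:theta}}\label{app:theta}

If $e\le b$, then $D^*=\mu(e)$. If $e>b$, then $\rho_0=0$, and either $\rho=0$ or $D^*\ge D_0$. In each case $\rho(D^*)=0$.

For $t\ge b$, we have $t<T(\tau)$ if and only if $g(t)<\tau$. By Tonelli's theorem,
\[
\int_0^\gamma[\mu(b+\tau)-\theta(\tau)]\,d\tau=\int_0^\gamma\!\!\int_b^{T(\tau)}-\mu'(t+\tau)\,dt\,d\tau=\int_b^\infty[\mu(t+g(t))-\mu(t+\gamma)]^+dt=\Lambda .
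\]

Now let $\gamma^*<\tau\le\gamma$. Suppose first that $\tau\le\gamma_0$. This forces $e\le b$ and $\gamma^*=0$. Then $\theta(\tau)=\mu(b+\tau)$ and $\rho(\theta(\tau))\le\rho_0$, so
\[
\int_0^\tau\theta=R_S(\theta(\tau))-R_S(\mu(e))-\rho_0\le\ell(\theta(\tau)).
\]

Suppose next that $\tau>\gamma_0$. Then $\int_{\gamma^*}^{\gamma_0}\theta=\ell(D_0)$. For $e\le b$ this is the calculation just made, now with equality, and for $e>b$ both sides are zero. For the rest of the integral, substitute $g(t_E(x))$ for the variable of integration. We have $\theta(g(t_E(x)))=x$ except on intervals where $g\circ t_E$ is constant, and these contribute nothing. By \eqref{eq:gain},
\[
\int_{\gamma_0}^\tau\theta=\int_{\theta(\tau)}^{D_0}\big(\rho'(x)-R_S'(x)\big)\,dx=\ell(\theta(\tau))-\ell(D_0).
\]
This also holds when $\tau$ lies beyond the range of $g$, because $\theta$ vanishes there. Adding the two parts completes the proof.\hfill$\blacksquare$

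\section{Proof of Lemma \ref{lem:layers}}\label{app:layers}

\emph{A substitute for one observation.} Fix $\delta,\eta'>0$. We claim that for all large $q$ there are a finite-valued seed $\sigma$ and a finite-valued function $f=f(S^q,\sigma)$ such that
\begin{equation}\label{eq:Q}
\big|H(f|C,\sigma)-I(S^q;V_\delta|C)\big|\le q\eta'
\end{equation}
whenever $(S^q,C)$ is independent of $\sigma$. Note that $H(f|C,\sigma)=I(S^q;f,\sigma|C)$. In the log-loss model, take $\sigma$ to be the erasure pattern and $f=V_\delta$. Then the difference in \eqref{eq:Q} is zero.

In the Gaussian model, start with one source letter $S$ and its observation $V$, and let $\alpha>0$. Choose a finite quantization $\bar V$ of $V$ such that $I(S;V|\bar V)\le\alpha$ and $\E(V-\bar V)^2\le\alpha$. The law of $\bar V$ given $S=s$ is continuous in $s$. Hence, for a sufficiently fine finite quantization $\bar S$ of $S$, there is a variable $\tilde V$ on the same alphabet whose law given $S$ depends only on $\bar S$, and for which $\Pr(\tilde V\ne\bar V)$ is as small as we wish. We make $H(\tilde V|\bar V)$, $H(\bar V|\tilde V)$ and $\E(\tilde V-\bar V)^2$ at most $\alpha$.

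We now use the strong functional representation lemma \cite[Thm.~1]{LE}. For finite-valued $(X,Y)$, it gives a finite-valued $\sigma$ independent of $X$ and a representation $Y=f(X,\sigma)$ with $I(X;\sigma|Y)\le\log_2(I(X;Y)+1)+4$, where information is measured in bits. Apply it to $(\bar S^q,\tilde V^q)$. Then $(S^q,f)$ has the law of $(S^q,\tilde V^q)$, and $I(S^q;\sigma|f)=O(\ln q)$. Consider the four quantities
\[
I(S^q;V^q|C),\qquad I(S^q;\bar V^q|C),\qquad I(S^q;\tilde V^q|C),\qquad I(S^q;f,\sigma|C).
\]
The first two differ by $I(S^q;V^q|\bar V^q,C)\le I(S^q;V^q|\bar V^q)\le q\alpha$. The middle two differ by at most $q\alpha$. The last two differ by $I(S^q;\sigma|f,C)\le I(S^q;\sigma|f)$. For small $\alpha$ and large $q$ this proves \eqref{eq:Q}.

Let $\mathcal A$ be an event of probability $p$ determined by $C$. Apply \eqref{eq:Q} to the variable that equals $C$ on $\mathcal A$ and $(C,S^q)$ off $\mathcal A$. Both terms vanish off $\mathcal A$. Hence \eqref{eq:Q} also holds conditionally on $\mathcal A$, with error $q\eta'/p$.

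\emph{The layers.} Take such a pair $(f_j,\sigma_j)$ for each $\delta_j$, with a common $q$. Choose a multiple $N$ of $q$ so large that $\sum_jH(\sigma_j)\le N\eta'$. On each segment of length $N$, layer $j$ consists of one fresh copy of $\sigma_j$ and the values of $f_j$ on the $N/q$ subblocks, all computed with that seed. We check (a)--(c) for small $\eta'$ and $\alpha$.

(a) The seeds have total entropy at most $n\eta'$, which bounds $H(Z^L|S^n)$. Given the seeds, the subblocks are independent. So $\frac1nH(Z^j|V_t)$ is within $\eta'$ of
\[
\tfrac1qI\big(S^q;(f_i,\sigma_i)_{i\le j}\,\big|\,V_t\big).
\]
Replace the pairs $(f_i,\sigma_i)$ one at a time by independent observations of strength $\delta_i$. By the chain rule and \eqref{eq:Q}, each replacement changes this quantity by at most $\eta'$. The final value is $\int_0^{\tau_j}\mu(t+\tau)\,d\tau$.

(b) In the log-loss model, a letter is erased in $V_b$ and in all layers with probability $\exp(-b-\gamma)$. Output the source distribution in that case, and a point mass otherwise. This has distortion $D_B$. Mixing each output with a small multiple of the uniform distribution makes the loss bounded.

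In the Gaussian model, add the letters of $V_b$ and of the $f_j$, and divide by $1+2(b+\gamma)$. The distortion tends to $D_B$ as $\alpha\to0$. The letters of the $f_j$ are bounded, which gives the required integrable bound.

(c) Condition on $\mathcal A$ throughout. We may assume $h(S^n|C)>-\infty$, since otherwise the claim is trivial. Let $X_1,X_2,\dots$ be the $n/q$ source subblocks. Let $I_i$ be the mutual information between $X_i$ and an observation of $X_i$ of strength $\delta_j$, given $(C,X^{i-1})$. Put $I^*=\frac1n\sum_iI_i$ and $I=\frac1nI(S^n;Z_j|C)$.

Let $\Sigma$ denote all the seeds of layer $j$. Given $\Sigma$, the outputs of $f_j$ on earlier subblocks are functions of $X^{i-1}$. Moreover, $(X_i,C,X^{i-1})$ is independent of $\Sigma$. Writing $f_{j,i}$ for the output on $X_i$, the conditional form of \eqref{eq:Q} gives
\[
nI=H(Z_j|C,\Sigma)\ge\sum_iH(f_{j,i}|C,X^{i-1},\Sigma)\ge nI^*-n\eta'/p .
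\]
By Lemma~\ref{lem:obs}(a) and (c),
\[
I_i\ge q\delta_j\,\nu\big(\tfrac1q[h(X_i|C,X^{i-1})-I_i]\big).
\]
Since $\nu$ is convex, $I^*\ge\delta_j\nu\big(\frac1nh(S^n|C)-I^*\big)$. Since $\nu$ is increasing, this remains true when $I^*$ is replaced on both sides by the larger number $I+\eta'/p$. Finally, $nI\le H(Z_j|C)$ and $h(S^n|C)-nI=h(S^n|C,Z_j)$. This proves (c).\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}

\emph{One hash.} Fix $c,r\ge0$ and a set $\mathcal Z$ with $\ln|\mathcal Z|\le cn$. We construct a map $F(z,\omega)$ with $\lfloor nr/\ln2\rfloor$ output bits such that
\begin{equation}\label{eq:one}
H(F(Z,\omega)|C,\omega)\ge\E\min\{nr,\imath(Z|C)\}-O(\ln n)
\end{equation}
whenever $\omega$ is uniform on $\{1,\dots,n^4\}$ and independent of $(Z,C)$.

Choose the table of $F$ uniformly at random, and let $F^{(i)}$ denote its first $i$ bits. Fix $i$, a set $\mathcal B\subseteq\mathcal Z$ of size $n^32^i$, and a test set $\mathcal T\subseteq\{0,1\}^i\times\{1,\dots,n^4\}$. Consider the fraction of pairs $(z,\omega)$ with $z\in\mathcal B$ for which $(F^{(i)}(z,\omega),\omega)\in\mathcal T$. By Hoeffding's inequality, it differs from the density of $\mathcal T$ by more than $1/n$ with probability at most $2\exp(-2n^2|\mathcal B|)$. For each $i$ there are at most $\exp((c+1)n|\mathcal B|)$ pairs $(\mathcal B,\mathcal T)$. So for large $n$ some table has no such deviation for any $i$, $\mathcal B$ and $\mathcal T$. Fix this table.

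A distribution whose probabilities are all at most $1/(n^32^i)$ is a mixture of uniform distributions on sets of size $n^32^i$. Under it, $(F^{(i)},\omega)$ is within $1/n$ of uniform in total variation, and so $H(F|\omega)\ge i\ln2-O(1)$. Consequently, if all probabilities of $Z$ are at most $\exp(-u)$, then $H(F|\omega)\ge\min\{nr,u\}-O(\ln n)$.

For general $(Z,C)$, put $Q=\lfloor\min\{nr,\imath(Z|C)\}\rfloor$. Given $(C,Q)$, all probabilities of $Z$ are at most $\exp(-Q+\imath(Q|C))$. Apply the last bound conditionally on $(C,Q)$ and average. Since $H(Q)=O(\ln n)$, this gives \eqref{eq:one}.

\emph{All hashes.} Let $F_j$ be such a map for $Z^j$ and $r_j$. Put $x_j=\imath(F^j|C,\omega^j)$ and $x_0=y_0=0$, and define
\[
y_j=\min\{y_{j-1}+nr_j,\ \imath(Z^j|C)\},\qquad y_j'=\min\{x_{j-1}+nr_j,\ \imath(Z^j|C)\}.
\]
Then $y_L$ is the minimum in \eqref{eq:hash}, and $H(P|C)=\E x_L+O(\ln n)$.

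Given the seeds, $F^j$ is a function of $Z^j$, so $x_j\le\imath(Z^j|C)$. The size of the range of $F_j$ gives $\E\exp(x_j-x_{j-1}-nr_j)\le1$. Together these imply $\E[x_j-y_j']^+\le1$.

In the other direction, $\imath(Z^j|C,F^{j-1},\omega^{j-1})=\imath(Z^j|C)-x_{j-1}$. So \eqref{eq:one} gives $\E x_j\ge\E y_j'-O(\ln n)$. Therefore $\E|x_j-y_j'|=O(\ln n)$. Since $|y_j'-y_j|\le|x_{j-1}-y_{j-1}|$, induction gives $\E|x_L-y_L|=O(\ln n)$.\hfill$\blacksquare$

\section{Proofs of Corollaries \ref{cor:point} and \ref{cor:sqrt}}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary \ref{cor:point}]
Each admissible $\rho_\beta$ is a profile with $\rho_\beta(D_E)=R_H$. So Theorem~\ref{thm:main} gives $R_K^*\le\Lambda(\rho_\beta,D_B)$.

Conversely, take codes of limiting key rate $R_K$ that meet the constraints with $\epsilon\to0$. Profiles are uniformly bounded and uniformly Lipschitz on each half-line $[x,\infty)$ with $x>0$, and they vanish beyond $\mu(e)$. By Lemma~\ref{lem:profile}, a subsequence of the security rates therefore converges uniformly on each such half-line to a profile $\rho$. This profile is achievable with key rate $R_K$, and $\rho(D_E)\ge R_H$.

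Replacing $\rho$ by $[\rho-c]^+$ for a suitable $c\ge0$, we may assume $\rho(D_E)=R_H$. Let $-\beta$ be its right derivative at $D_E$, so that $0<\beta\le-R_S'(D_E)$. To the left of $D_E$, convexity gives $\rho\ge\rho_\beta$. To the right, $-\rho'\le\min\{\beta,-R_S'\}$ gives the same inequality. Hence $\beta$ is admissible and $\rho_\beta$ is achievable. By Theorem~\ref{thm:main}, $R_K\ge\Lambda(\rho_\beta,D_B)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:sqrt}]
Put $w=-R_S'(D_B)$, and consider $\rho_\beta$ with $D_E=D_B$. Integrating the area in \eqref{eq:key} along horizontal slices gives
\[
\Lambda=\int_{D_B}^{D_0}t_E(D)\,dD+\int_0^{D_B}\Big[t_E(D_B)-\int_D^{D_B}\frac{-R_S'(x)-\beta}{x}\,dx\Big]^+dD .
\]
On $[D_B,D_0]$ we have $\rho_\beta(D)/D_0\le t_E(D)\le\rho_\beta(D)/D_B$ and $\rho_\beta(D)\ge R_H-\beta(D-D_B)$.

Fix $\xi>0$. In a neighborhood of $D_B$ that does not depend on $\beta$, the innermost integrand is at most $(w-\beta+\xi)/D_B$. Bounding each of the two areas below by a triangle, we get, for all small $R_H$ and all admissible $\beta$,
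\begin{equation}\label{eq:tri}
\Lambda\ge\frac{R_H^2}{2\beta D_0}+\frac{D_BR_H^2}{2D_0^2\,(w-\beta+\xi)} .
\end{equation}

The choice $\beta=w/2$ is admissible for small $R_H$, and then $D_0=D_B+2R_H/w$. Both areas are then asymptotic to $R_H^2/(wD_B)$. Hence $R_K^*\le(1+o(1))\,2R_H^2/(wD_B)$.

For the lower bound it suffices to consider choices of $\beta$ with $\Lambda=O(R_H^2)$. The first term of \eqref{eq:tri} keeps such $\beta$ away from zero, so $D_0\to D_B$. Since
\[
\frac1\beta+\frac1{w-\beta+\xi}\ge\frac4{w+\xi},
\]
\eqref{eq:tri} gives the matching bound as $\xi\downarrow0$. Finally, $wD_B=1/2$ in the Gaussian model and $wD_B=D_B$ in the log-loss model.
\end{IEEEproof}

\end{document}
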